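# The Best Breakdown Point of Weighted Wilcoxon Regression against Response Outliers at High-Dimensional Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Summary:** Weighted Wilcoxon regression, and the WW-SCAD variable selection method built on it, attach a covariate-dependent weight to each pair of observations. We determine how much protection any choice of these weights can give. Suppose that the $d$ covariates are Gaussian, that $d\to\infty$ and $n/d\to\infty$, and that an adversary replaces responses. The largest attainable breakdown point is then asymptotically an explicit function of $n^{1/d}$, which rises from $0.165$ to $1/2$. Truncated Mehler kernel weights come arbitrarily close to it. Weights of the customary product form cannot improve on $0.165$ in the limit, however fast $n$ grows. The same curve is a sharp threshold for variable selection. Below it, the WW-SCAD with suitable weights and tuning recovers the true model when the nonzero coefficients exceed a dimension-free constant. Above it, the WW-SCAD can be forced to select every covariate, whatever its weights. When covariates may also be replaced, we determine the threshold within a factor of two.

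**Key words:** Breakdown point; Gaussian noise stability; Generalized rank estimator; Mehler kernel; Robust model selection; Smoothly clipped absolute deviation.

## 1. Introduction

Rank-based regression combines a convex objective function with high efficiency under heavy-tailed errors. To add resistance to leverage points, Sievers (1983) and Naranjo and Hettmansperger (1994) weighted the pairwise differences of residuals by functions of the covariates. Wang and Li (2009) combined this dispersion with the SCAD penalty of Fan and Li (2001). They proved that the resulting WW-SCAD, in fixed dimension, still finds the true model when a fraction of order $n^{-1/2}$ of the data is contaminated. Their method allows a separate weight for each pair, although their numerical work uses products $b_{ij}=h_ih_j$. This paper asks how large a contaminated fraction the full freedom can accommodate when there are many covariates.

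Earlier answers concern other estimators. The breakdown point of generalized M-estimators tends to zero with the dimension (Maronna, Bustos and Yohai, 1979). Filtering the covariates restores tolerance of a small constant fraction of outliers (Pensia, Jog and Loh, 2020). Chang et al. (1999) reach breakdown point $1/2$ with rank regression, but their weights use residuals from a preliminary high-breakdown fit. For least absolute deviation (LAD) regression, breakdown under response outliers has a combinatorial description (He et al., 1990; Ellis and Morgenthaler, 1992), which Giloni, Simonoff and Sengupta (2006) use to choose weights. Closest to our work is the sharp threshold $0.239$ for unweighted LAD at Gaussian designs (Dwork, McSherry and Talwar, 2007; Karmalkar and Price, 2019). That threshold belongs to a single estimator. We optimize over all $n(n-1)/2$ weights, each of which may depend on the whole design matrix.

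For Gaussian covariates and response outliers, the optimum is governed by
$$\rho_n=(1-n^{-2/d})^{1/2},$$
which is approximately the largest cosine between a typical design point and any other. Comparing neighbouring observations turns out to be more robust than comparing arbitrary ones, and $\rho_n$ measures how close the neighbours are. For the upper bound we construct one randomized contamination that is effective against all weights. For the lower bound we show that, against Mehler weights, the most damaging observations to contaminate lie in two opposite half-spaces. This step uses a three-set form of the noise stability inequality of Borell (1985).

Section 2 defines the estimators and the new weights. Section 3 states the results, Section 4 gives numerical values, and Section 5 concludes. All proofs are in the Appendix.

## 2. Weighted Wilcoxon Regression with Mehler Weights

Consider the model
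$$Y_i=\alpha+x_i'\beta_0+\epsilon_i,\qquad i=1,\dots,n,$$
and let $X$ be the $n\times d$ matrix with rows $x_i'$.

### 2.1 *The estimators*

Symmetric weights $b_{ij}\ge0$ are called *admissible* if the differences $x_i-x_j$ with $b_{ij}>0$ span $\mathbb R^d$. They may depend on $X$ in any way, but not on the responses. The weighted Wilcoxon estimator $\tilde\beta$ minimizes
$$D(\beta)=n^{-2}\sum_{i<j}b_{ij}|e_i-e_j|,\qquad e_i=Y_i-x_i'\beta .$$
Without admissibility, the set of minimizers is unbounded even for clean data. The WW-SCAD estimator $\hat\beta$ minimizes
$$D(\beta)+\sum_{j=1}^d p_\lambda'(|\tilde\beta_j|)\,|\beta_j|.$$
Here $p'_\lambda(t)=\lambda$ for $t\le\lambda$ and $p'_\lambda(t)=(a\lambda-t)_+/(a-1)$ for $t>\lambda$, with $a>2$ fixed. When a minimizer is not unique, we take any extreme point of the solution set.

The *breakdown point* $\mathrm{BP}(X,b)$ is the smallest fraction $m/n$ such that replacing $m$ responses can make $\|\tilde\beta\|$ arbitrarily large. Our bounds on it hold whatever the clean responses are.

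### 2.2 *The weights and their computation*

For standardized covariates and $0\le\rho<1$, the Mehler kernel is
$$k_\rho(x,y)=(1-\rho^2)^{-d/2}\exp\left\{\frac{2\rho\,x'y-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}\right\}.$$
It is the likelihood ratio of a pair of $\rho$-correlated standard Gaussian vectors to an independent pair. We define the *Mehler weights* by
$$b^\rho_{ij}=\min\{k_\rho(x_i,x_j),H\},\qquad H=\max(1,n/d^2).\tag{1}$$
The choice $\rho=0$ gives constant weights. Evaluating (1) takes $O(n^2d)$ operations. Each of $\tilde\beta$ and $\hat\beta$ is then a single $L_1$ regression, as in Wang and Li (2009).

## 3. Asymptotic Properties

### 3.1 *Notation and assumptions*

We assume throughout that:

1. the $x_i$ are independent $N(0,I_d)$ vectors;
2. $d\to\infty$ and $n/d\to\infty$;
3. the $\epsilon_i$ are independent with a common, fixed distribution, which need not have any moments.

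Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Let $\xi\sim N(0,1)$, and let $R$ be independent of $\xi$ with density $ye^{-y^2/2}$ on $y>0$. For $\rho=\cos2\theta$ with $0\le\theta\le\pi/2$, put
$$\Psi_\rho(t)=P(|\xi|\cos\theta+R\sin\theta\le t).$$
For $0\le\rho\le1$, let $t_\rho$ solve $\Psi_\rho(t_\rho)=1/2$, and define
$$\delta^*(\rho)=2\Phi(-t_\rho).\tag{2}$$
This function is continuous and strictly increasing (Lemma 2), with $\delta^*(0)\approx0.165$ and $\delta^*(1)=1/2$.

### 3.2 *The optimal breakdown point*

Our main result identifies the best performance of the whole class.

**THEOREM 1:** *Under the assumptions of Section 3.1,*
$$\sup_b \mathrm{BP}(X,b)-\delta^*(\rho_n)\to0\quad\text{in probability},$$
*where the supremum is over all admissible weights. Moreover, if $\rho$ is fixed and either $\rho=0$ or $0<\rho<\liminf\rho_n$, then $\mathrm{BP}(X,b^\rho)\ge\delta^*(\rho)-o_p(1)$.*

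In particular, when $\log n=o(d)$, no weighting improves asymptotically on ordinary Wilcoxon regression. With exponentially many observations an improvement is possible, but product weights cannot deliver it.

**THEOREM 2:** *Under the assumptions of Section 3.1, the supremum of $\mathrm{BP}(X,b)$ over admissible weights of the form $b_{ij}=h_ih_j$, $h_i\ge0$, converges in probability to $\delta^*(0)$. Constant weights attain this limit.*

Theorem 2 covers the GR weights used by Wang and Li (2009). It also covers every rule that discards observations on the basis of the covariates and then fits Wilcoxon regression.

*Remark 1.* For given weights, an invertible affine map of the covariates does not affect boundedness of the estimator. Both theorems therefore hold for any nonsingular Gaussian design, with (1) evaluated after standardizing by the population mean and covariance.

### 3.3 *A sharp threshold for variable selection*

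**THEOREM 3:** *Assume the conditions of Section 3.1, and let $\rho_n\to\rho_\infty\in[0,1]$.*

*(i) Let $0\le\delta<\delta^*(\rho_\infty)$. There are constants $\rho$ and $B$, depending only on $\delta$, $\rho_\infty$ and the error distribution, for which the following holds with probability tending to one. Suppose that $\lambda\ge B$ and that every nonzero coefficient satisfies $|\beta_{0j}|\ge(a+1)\lambda$. Then, after any replacement of at most $\delta n$ responses, the WW-SCAD with weights $b^\rho$ selects exactly the true model and satisfies $\|\hat\beta-\beta_0\|\le B$.*

*(ii) Let $\delta^*(\rho_\infty)<\delta\le1$. With probability tending to one, the following holds for all admissible weights, all clean responses and all $\Lambda>0$. At most $\delta n$ responses can be replaced so that $\min_j|\hat\beta_j|>\Lambda$ for every $\lambda\in[0,\Lambda]$.*

Thus, for strong signals, the tolerated contamination rises from order $n^{-1/2}$ to the constant (2), and no further. Part (ii) applies to every rule that chooses $\lambda$ from a prescribed bounded interval, including the BIC-type selector of Wang and Li (2009).

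### 3.4 *Leverage points*

The negative results remain valid when whole cases $(x_i,Y_i)$ may be replaced. The positive result also extends if each replaced case is counted twice.

**COROLLARY 1:** *In the setting of Theorem 3(i), there is a rule that assigns weights to each observed design matrix and has the following property. With probability tending to one, the conclusion of Theorem 3(i) holds after any replacement of $k$ whole cases and $l$ further responses with $2k+l\le\delta n$.*

The threshold for arbitrary case contamination therefore lies between $\delta^*(\rho_\infty)/2$ and $\delta^*(\rho_\infty)$. We do not claim that the rule in Corollary 1 can be computed efficiently.

## 4. Numerical Values

Table 1 evaluates (2) by means of the closed form (A.2). Its entries are limits as $d\to\infty$.

**Table 1:** Best breakdown point against response outliers.

| Limit of $n^{1/d}$ | 1 | 1.1 | 1.5 | 2 | 5 | 10 | $\infty$ |
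|---|---|---|---|---|---|---|---|
| $\rho_\infty$ | 0 | 0.417 | 0.745 | 0.866 | 0.980 | 0.995 | 1 |
| All weights | 0.165 | 0.203 | 0.274 | 0.324 | 0.425 | 0.461 | 0.5 |
| Product weights | 0.165 | 0.165 | 0.165 | 0.165 | 0.165 | 0.165 | 0.165 |

Optimally weighted Wilcoxon regression reaches the LAD threshold $0.239$ only when $n^{1/d}$ is about $1.27$. At the other end of the curve, (A.2) gives
$$\delta^*(\rho_n)=\tfrac12-\tfrac12e^{-t_1^2/2}\,n^{-1/d}+O(n^{-2/d}),$$
where $t_1=\Phi^{-1}(3/4)$ and the coefficient is about $0.398$.

## 5. Summary

At high-dimensional Gaussian designs, the resistance of weighted Wilcoxon methods to response outliers is limited by the distance between neighbouring design points. The curve (2) gives this limit exactly, both for estimation and for selection with strong signals. Two questions remain open here: whether the factor of two in Corollary 1 can be removed, and what the curve becomes when $n/d$ stays bounded.

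## Appendix: Proofs

### A.1 *A criterion for breakdown*

A *signed set* is a pair $S=(S^-,S^+)$ of disjoint subsets of $\{1,\dots,n\}$, and $|S|=|S^-|+|S^+|$. For $v\in\mathbb R^d$, write $z_i=v'x_i$ and define, with sums over ordered pairs,
$$T(v)=n^{-2}\sum_{i,j}b_{ij}(z_j-z_i)_+,\qquad U(v,S)=n^{-2}\sum_{i\notin S^-,\ j\notin S^+}b_{ij}(z_j-z_i)_+ .$$
The *margin* is $M(v,S)=2U(v,S)-T(v)$. The next lemma is a pairwise analogue of the LAD criterion of He et al. (1990).

**LEMMA 1:** *(i) Suppose that the observed responses are $\alpha+x_i'\beta_0+\eta_i+u_i$ with $|\eta_i|\le K$, and let $S^\pm=\{i:\pm u_i>0\}$. Then*
$$D(\beta_0+v)-D(\beta_0)\ge M(v,S)-4Kn^{-2}\sum_{i<j}b_{ij}.$$

*(ii) Suppose that $M(v,S)<0$. Among the vectors supported on $S^-\cup S^+$, there is a nonempty open set of $u$ with the following property. For every $Y$, the minimizers of $D$ for the responses $Y+Lu$ tend uniformly to infinity as $L\to\infty$.*

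*Proof.* (i) Take a pair with $h=z_j-z_i>0$, and put $r=\eta_j+u_j-\eta_i-u_i$. Its absolute residual difference changes by
$$|r-h|-|r|\ge\max(-h,\ h-2r_+).$$
If $i\notin S^-$ and $j\notin S^+$, then $r\le2K$, and the change is at least $h-4K$. Use the bound $-h$ for all other pairs, and sum.

(ii) Take $C>\max_i|z_i|$. Put $u_i=z_i\pm C$ on $S^\pm$ and $u_i=0$ elsewhere. Then $u_j>u_i$ for every pair with $z_j>z_i$ that has $i\in S^-$ or $j\in S^+$. These strict inequalities define the open set.

Let $N(w)=n^{-2}\sum_{i<j}b_{ij}|w_i-w_j|$. For $u$ in the open set and small $h>0$,
$$N(u-hXv)\le N(u)+hM(v,S).$$
Compare a minimizer $\beta$ with the candidate $Lhv$, and apply the triangle inequality to the seminorm $N$. This gives $N(X\beta)\ge Lh|M(v,S)|-2N(Y)$. ∎

### A.2 *The function $\Psi$*

**LEMMA 2:** *If $(Z_1,Z_2)$ is standard bivariate normal with correlation $r\in(-1,1)$, then for $t>0$,*
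$$E\big[|Z_2-Z_1|\,I(|Z_1|\le t,|Z_2|\le t)\big]=\Psi_r(t)\,E|Z_2-Z_1|.\tag{A.1}$$
*Moreover, $\Psi_r(t)$ is strictly increasing in $r\in[0,1]$, and $\Psi_{-r}(t)\le\Psi_r(t)$ for $r\ge0$. The function $\delta^*$ is continuous and strictly increasing.*

*Proof.* Let $r=\cos2\theta$. Write $Z_1=\xi\cos\theta-W\sin\theta$ and $Z_2=\xi\cos\theta+W\sin\theta$, with $\xi,W$ independent standard normal. Then
$$\max(|Z_1|,|Z_2|)=|\xi|\cos\theta+|W|\sin\theta,\qquad |Z_2-Z_1|=2|W|\sin\theta.$$
Weighting the law of $|W|$ by $|W|$ gives the law of $R$, which proves (A.1).

Conditioning on $|\xi|$ and completing the square yields
$$\Psi_r(t)=2\Phi(t/\cos\theta)-1-2\sin\theta\,e^{-t^2/2}\int_{-t\tan\theta}^{t\cot\theta}\phi(s)\,ds.\tag{A.2}$$
The derivative of (A.2) in $\theta$ is
$$2\cos\theta\,e^{-t^2/2}\int_{-t\tan\theta}^{t\cot\theta}\{\phi(t\cot\theta)-\phi(s)\}\,ds,$$
which is negative for $0<\theta\le\pi/4$.

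The density of $(|\xi|,R)$ at $(x,y)$ is proportional to $ye^{-(x^2+y^2)/2}$. Replacing $r\ge0$ by $-r$ reflects the region $\{x\cos\theta+y\sin\theta\le t\}$ in the diagonal. The part of the region that is lost lies in $\{y>x\}$, and the part gained is its mirror image, which has smaller density. Hence $\Psi_{-r}\le\Psi_r$.

The last assertion follows because $\Psi_r(t)$ is jointly continuous and strictly increasing in $t$. ∎

### A.3 *A contamination that is effective against all weights*

**PROPOSITION 1:** *(i) Let $\rho_n\to\rho_\infty$ and $\delta^*(\rho_\infty)<\delta\le1$. With probability tending to one, for every admissible $b$ there exist $v$ and $S$ with $|S|\le\delta n$ and $M(v,S)<0$.*

*(ii) For admissible product weights, the same holds whenever $\delta^*(0)<\delta\le1$, with no condition on $\rho_n$.*

*Proof.* First suppose that $\delta>1/2$. Fix $v\ne0$, let $S^-$ be empty, and let $S^+$ be a uniformly random set of size $\lfloor\delta n\rfloor$. The expected margin is $(1-2\lfloor\delta n\rfloor/n)T(v)$, which is negative for large $n$.

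Now let $\delta\le1/2$. Choose $\rho\in(0,1)$ with $\delta^*(\rho)<\delta$, and in case (i) also with $\rho>\rho_\infty$. Choose $0<t<t_\rho$ with $2\Phi(-t)<\delta$. Then $\Psi_\rho(t)<1/2$.

Call an index $i$ *regular* if $|d^{-1/2}\|x_i\|-1|\le d^{-1/4}$. All but $o_p(n)$ indices are regular. Call a pair *close* if the cosine of the angle between $x_i$ and $x_j$ exceeds $\rho$ in absolute value. The squared sine has the $\mathrm{Beta}((d-1)/2,1/2)$ law, which is stochastically larger than $\mathrm{Beta}((d-1)/2,1)$. Therefore
$$P(\{i,j\}\text{ is close})\le(1-\rho^2)^{(d-1)/2}.\tag{A.3}$$

Let $J$ be a set of $o_p(n)$ indices, specified below, that contains all irregular ones. Given $X$, draw $v$ uniformly from the unit sphere. Put $i$ in $S^+$ if $z_i>t$ and in $S^-$ if $z_i<-t$. Assign each remaining index of $J$ to $S^+$ or $S^-$ by an independent fair coin.

The sets $\{x:|v'x|>t\}$ have VC dimension $O(d)$, and $n/d\to\infty$. By the Vapnik–Chervonenkis inequality, $n^{-1}\#\{i:|z_i|>t\}\to2\Phi(-t)$ in probability, uniformly in unit $v$. So, with probability tending to one, $|S|\le\delta n$ for every outcome of $v$ and the coins.

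A pair with $z_i<z_j$ contributes to $U$ only if both values lie in $[-t,t]$. It then contributes with probability $2^{-|J\cap\{i,j\}|}$. The expected margin given $X$ is thus $n^{-2}\sum_{i<j}b_{ij}c_{ij}$, where
$$c_{ij}=2^{1-|J\cap\{i,j\}|}E_v\big[|z_i-z_j|\,I(|z_i|\le t,|z_j|\le t)\big]-E_v|z_i-z_j|.$$
It suffices to show that this expected margin is negative. For large $d$ we have three bounds.

(a) *If the pair meets $J$, then $c_{ij}<0$.* This is clear when both indices lie in $J$. Otherwise the index outside $J$ is regular, so its projection exceeds $t$ with positive probability, while $z_i\ne z_j$ almost surely.

(b) *If both indices are regular and the pair is not close, then $c_{ij}\le-c$, for a constant $c>0$.* Consider any sequence of such pairs with $d\to\infty$, and pass to a subsequence along which the cosines converge to some $r\in[-\rho,\rho]$. Then $(z_i,z_j)$ has bounded second moments and converges in law to the standard normal pair with correlation $r$. By Lemma 2,
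$$\limsup c_{ij}\le\{2\Psi_r(t)-1\}E|Z_2-Z_1|\le2\{2\Psi_\rho(t)-1\}\{(1-\rho)/\pi\}^{1/2}<0 .$$

(c) *If both indices are regular, then $c_{ij}\le3$.* Indeed, $c_{ij}\le E_v|z_i-z_j|\le d^{-1/2}\|x_i-x_j\|$.

For (i), let $J$ consist of the irregular indices and all members of close pairs. Since $n=(1-\rho_n^2)^{-d/2}$ and $\rho>\rho_\infty$, we have $n(1-\rho^2)^{(d-1)/2}\to0$. Hence $|J|=o_p(n)$ by (A.3). By (a) and (b), every $c_{ij}$ is negative, which proves (i).

For (ii), let $J_0$ consist of the irregular indices and those with more than $n/d^2$ close partners. By (A.3) and Markov's inequality, $|J_0|=o_p(n)$. Let $J_1$ consist of the $\lceil n/d\rceil$ indices outside $J_0$ with the largest $h_i$, and let $h_*$ be the smallest of these values. Put $J=J_0\cup J_1$.

Only close pairs outside $J$ can have $c_{ij}\ge0$. Fix $i\notin J$. Such pairs containing $i$ contribute at most $3h_ih_*n/d^2$ to $\sum b_{ij}c_{ij}$. The pairs that join $i$ to $J_1$ and are not close contribute at most $-c\,h_ih_*(n/d-n/d^2)$. If some $i\notin J$ has $h_i>0$, then $h_*>0$, and the total is negative for large $d$. Otherwise every pair of positive weight meets $J$, and (a) applies. ∎

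### A.4 *Half-spaces are least favourable*

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. The next lemma is the sign-reversed form of the inequality of Neeman (2014), which extends Borell (1985) and Isaksson and Mossel (2012). We claim no novelty for it. For completeness we give the calculation of Mossel and Neeman (2015) and Neeman (2014), in the martingale form used by Eldan (2015).

**LEMMA 3:** *Let $G_1,\dots,G_k$ be centred and jointly Gaussian with $\mathrm{cov}(G_i,G_j)=\omega_{ij}I_d$, where $\omega_{ii}=1$ and $\omega_{ij}\le0$ for $i\ne j$. Let $F$ be the distribution function of $N_k(0,\Omega)$, where $\Omega=(\omega_{ij})$. Then, for Borel sets $A_i$,*
$$P(G_i\in A_i\text{ for all }i)\ge F\big(\Phi^{-1}\{\gamma(A_1)\},\dots,\Phi^{-1}\{\gamma(A_k)\}\big).$$

*Proof.* We may assume that $\Omega$ is nonsingular. Otherwise replace $G_i$ by $(1-\eta)^{1/2}G_i+\eta^{1/2}G_i^\circ$, with independent standard Gaussian $G_i^\circ$, and let $\eta\to0$.

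Denote partial derivatives of $F$ by subscripts. Clearly $F_{ij}\ge0$ for $i\ne j$. The density $\varphi$ of $N_k(0,\Omega)$ satisfies $\sum_j\omega_{ij}\partial_j\varphi(y)=-y_i\varphi(y)$. Also, $F_i(q)$ is the integral of $\varphi(q+y)$ over the face $\{y_i=0,\ y_j\le0\text{ for }j\ne i\}$. Hence
$$\sum_j\omega_{ij}F_{ij}(q)=-q_iF_i(q).\tag{A.4}$$

Let $f_1,\dots,f_k$ be smooth functions with bounded gradients and values in a compact subset of $(0,1)$. Realize $G_i$ as $W_i(1)$, where the $W_i$ are Brownian motions with correlations $\omega_{ij}$ and joint filtration $\mathcal F_s$. Put $q_i(s)=\Phi^{-1}[E\{f_i(G_i)\mid\mathcal F_s\}]$. By Itô's formula, there are bounded adapted processes $g_i$ with
$$dq_i=g_i'\,dW_i+\tfrac12q_i\|g_i\|^2ds.$$
By (A.4), the drift of $F\{q(s)\}$ is
$$\tfrac12\sum_iq_iF_i\|g_i\|^2+\tfrac12\sum_{i,j}\omega_{ij}F_{ij}\,g_i'g_j=-\tfrac12\sum_{i<j}\omega_{ij}F_{ij}\|g_i-g_j\|^2\ge0 .$$
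So $EF\{q(1)\}\ge F\{q(0)\}$.

The function $F\{\Phi^{-1}(p_1),\dots,\Phi^{-1}(p_k)\}$ is Lipschitz on $[0,1]^k$ and equals $\prod p_i$ on $\{0,1\}^k$. Letting each $f_i$ tend to the indicator of $A_i$ in $L_1(\gamma)$ completes the proof. ∎

The margin involves the factor $(z_j-z_i)_+$, so Borell's two-set inequality does not apply directly. We handle this factor by treating the difference of the two design points as a third Gaussian vector.

**LEMMA 4:** *Let $0\le\rho<1$, and let $G_1,G_2$ be jointly Gaussian with law $\gamma$ each and $\mathrm{cov}(G_1,G_2)=\rho I_d$. For a unit vector $v$, put $Z_k=v'G_k$ and $\mu=E(Z_2-Z_1)_+=\{(1-\rho)/\pi\}^{1/2}$. There is $\tau>0$, depending only on $\rho$, such that for all Borel sets $A_1,A_2$,*
$$E\big[(Z_2-Z_1)_+I(G_1\in A_1,G_2\in A_2)\big]+\tau\{\gamma(A_1^c)+\gamma(A_2^c)\}\ge\mu/2+\tau\delta^*(\rho).\tag{A.5}$$

*Proof.* **Reduction to half-spaces.** Let $p_k=\gamma(A_k^c)=\Phi(-s_k)$ and $\rho=\cos2\theta$. Put $G_3=(G_2-G_1)/(2\sin\theta)$. The vectors $G_1,-G_2,G_3$ are standard Gaussian, with pairwise correlations $-\rho$, $-\sin\theta$ and $-\sin\theta$. Apply Lemma 3 to the sets $A_1$, $-A_2$ and $\{w:v'w>s\}$:
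$$P(G_1\in A_1,\,G_2\in A_2,\,v'G_3>s)\ge P(Z_1\ge-s_1,\,Z_2\le s_2,\,v'G_3>s).$$
Integration over $s>0$ shows that the expectation in (A.5) is at least
$$\Gamma(p_1,p_2)=E\big[(Z_2-Z_1)\,I(-s_1\le Z_1\le Z_2\le s_2)\big].$$
This function is continuous, and it vanishes when $p_1+p_2\ge1$.

**Equal tails are worst.** Let $p_1,p_2>0$ and $p_1+p_2<1$, so that $\ell=s_1+s_2>0$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, with $\sigma^2=1-\rho^2$. Conditioning on $Z_1=-s_1$ or on $Z_2=s_2$ gives
$$-\partial\Gamma/\partial p_k=\int_0^\ell y\,\phi_\sigma\{y-(1-\rho)s_k\}\,dy.\tag{A.6}$$
Suppose that $p_1>p_2$, so that $s_2>s_1$. The function
$$g(y)=\phi_\sigma\{y-(1-\rho)s_2\}-\phi_\sigma\{y-(1-\rho)s_1\}$$
is odd about $m=(1-\rho)\ell/2\in(0,\ell/2]$ and positive to the right of $m$. Therefore
$$\int_0^\ell yg(y)\,dy\ge\int_0^{2m}yg(y)\,dy=\int_0^{2m}(y-m)g(y)\,dy\ge0 .$$
Moving mass from $p_1$ to $p_2$ thus does not increase $\Gamma$. It follows that $\Gamma(p_1,p_2)\ge\psi(p_1+p_2)$, where $\psi(p)=\Gamma(p/2,p/2)$.

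**Convexity.** For $p=2\Phi(-t)<1$, equation (A.1) gives $\psi(p)=\mu\Psi_\rho(t)$. In particular, $\psi\{\delta^*(\rho)\}=\mu/2$. By (A.6),
$$-\psi'(p)=E\big[\{(1-\rho)t+\sigma\xi\}_+\,I\{\sigma\xi\le(1+\rho)t\}\big].$$
This expression is positive, increases with $t$, and tends to zero as $t\downarrow0$. So $\psi$ is convex on $[0,2]$. Its tangent line at $\delta^*(\rho)$ gives (A.5) with $\tau=-\psi'\{\delta^*(\rho)\}$. ∎

### A.5 *From the Gaussian measure to the sample*

We must transfer (A.5) to all subsets of the sample, for every $\rho$ below the critical value. Feige and Schechtman (2002) sample geometric graphs for a related purpose. Our use of symmetrization is akin to that of Rudelson and Vershynin (2007).

**PROPOSITION 2:** *Let $\rho=0$ or $0<\rho<\liminf\rho_n$, and use the weights (1). Then $n^{-2}\sum_{i<j}b_{ij}\le1/2+o_p(1)$. Uniformly over unit vectors $v$ and signed sets $S$,*
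$$T(v)\le\mu+o_p(1),\qquad M(v,S)\ge2\tau\{\delta^*(\rho)-|S|/n\}-o_p(1).$$

*Proof.* We use two standard inequalities, in which the $\sigma_i$ are independent random signs.

- *Symmetrization.* For the empirical measure $P_N$ of an i.i.d. sample from $P$, $E\sup_f|P_Nf-Pf|\le2E\sup_f|N^{-1}\sum\sigma_if(x_i)|$.
- *Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12). Composing every $f$ with one 1-Lipschitz function that vanishes at zero multiplies $E\sup_f|\sum\sigma_if(x_i)|$ by at most two.

**Truncation.** Put $k=\min(k_\rho,H)$, $w(x,y)=k(x,y)(y-x)$ and $f_v=(v'w)_+$. Since $k^2\le Hk_\rho$,
$$\nu^2:=\iint\|w\|^2\,d\gamma\,d\gamma\le HE\|G_2-G_1\|^2\le2Hd=o(n).\tag{A.7}$$
The variable $\log k_\rho(G_1,G_2)$ is a sum of $d$ i.i.d. terms with mean $-\frac12\log(1-\rho^2)$. On the other hand, $d^{-1}\log H\ge-\frac12\log(1-\rho_n^2)-o(1)$. For $\rho>0$, the law of large numbers therefore gives $P\{k_\rho(G_1,G_2)>H\}\to0$. For $\rho=0$ this probability is zero. By the Cauchy–Schwarz inequality,
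$$\sup_{\|v\|=1}\iint(k_\rho-k)\,|v'(y-x)|\,d\gamma\,d\gamma\to0 .$$

For probability measures $P$ and $Q$, define
$$\mathcal L_v(P,Q)=\inf_{A_1,A_2}\Big\{\int_{A_1\times A_2}f_v\,dP\,dQ+\tau P(A_1^c)+\tau Q(A_2^c)\Big\}.$$
Lemma 4 now yields, uniformly in unit $v$,
$$\mathcal L_v(\gamma,\gamma)\ge\mu/2+\tau\delta^*(\rho)-o(1).\tag{A.8}$$

**Sampling one argument.** Put $g_{v,A}(x)=\int_Af_v(x,y)\,dQ(y)$. Minimizing over $A_1$ gives
$$\mathcal L_v(P,Q)=\inf_A\Big\{\int\min(\tau,g_{v,A})\,dP+\tau Q(A^c)\Big\}.$$
Fix $Q$, and let $P_N$ be the empirical measure of $N$ independent points from $\gamma$. One symmetrization and two contractions give
$$\begin{aligned}
E\sup_v|\mathcal L_v(P_N,Q)-\mathcal L_v(\gamma,Q)|
&\le\frac4NE\sup_{v,A}\Big|\sum_i\sigma_ig_{v,A}(x_i)\Big|\\
&\le\frac4N\int E\sup_v\Big|\sum_i\sigma_if_v(x_i,y)\Big|\,dQ(y)\\
&\le\frac8N\int E\Big\|\sum_i\sigma_iw(x_i,y)\Big\|\,dQ(y)\\
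&\le8N^{-1/2}\Big(\iint\|w\|^2\,d\gamma\,dQ\Big)^{1/2}.
\end{aligned}$$
The same bound applies to the second argument, because $\mathcal L_v(P,Q)=\mathcal L_{-v}(Q,P)$.

**Splitting the sample.** Fix $m$. Divide the sample into $m$ blocks of sizes $n_r=n/m+O(1)$, with empirical measures $P^{(r)}$. For $r\ne s$, apply the last bound conditionally on block $s$, and then once more to block $s$. By Jensen's inequality and (A.7),
$$E\sup_v|\mathcal L_v(P^{(r)},P^{(s)})-\mathcal L_v(\gamma,\gamma)|\le8\nu(n_r^{-1/2}+n_s^{-1/2})\to0 .$$
Given $S$, take $A_1^c=\{x_i:i\in S^-\}$ and $A_2^c=\{x_i:i\in S^+\}$. Discarding the nonnegative terms within blocks and using (A.8), we obtain, uniformly in $v$ and $S$,
$$\begin{aligned}U(v,S)+\tau|S|/n&\ge\sum_{r\ne s}\frac{n_rn_s}{n^2}\,\mathcal L_v(P^{(r)},P^{(s)})\\&\ge(1-1/m)\{\mu/2+\tau\delta^*(\rho)\}-o_p(1).\end{aligned}$$
Since $m$ is arbitrary, the factor $1-1/m$ can be dropped.

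**The totals.** The statistic $T(v)=n^{-2}\sum_{i<j}|v'w(x_i,x_j)|$ has mean at most $\mu$. A U-statistic of order two is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms. Symmetrization and contraction therefore give
$$E\sup_v|T(v)-ET(v)|\le4\nu\lfloor n/2\rfloor^{-1/2}\to0.$$
This proves the bound on $T$, and hence the bound on $M=2U-T$. Finally, $n^{-2}\sum_{i<j}b_{ij}$ has mean at most $1/2$ and variance $O(H/n)=o(1)$. ∎

### A.6 *Proofs of the main results*

*Proof of Theorems 1 and 2.* Let $\rho$ be as in Proposition 2, and let $\delta<\delta^*(\rho)$. There is $\kappa>0$ such that, with probability tending to one, $M(v,S)\ge\kappa\|v\|$ for all $v$ and all $|S|\le\delta n$. Lemma 1(i), with $K=\max_i|\epsilon_i|$, then bounds $\tilde\beta$ uniformly over all replacements of at most $\delta n$ responses. Hence $\mathrm{BP}(X,b^\rho)\ge\delta^*(\rho)-o_p(1)$.

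For the first assertion of Theorem 1, it suffices to treat subsequences along which $\rho_n\to\rho_\infty$. Take $\rho=0$ if $\rho_\infty=0$, and let $\rho\uparrow\rho_\infty$ otherwise. Continuity of $\delta^*$ gives the lower bound. Proposition 1(i) and Lemma 1(ii) give the upper bound.

Theorem 2 follows in the same way from the case $\rho=0$ and Proposition 1(ii). ∎

*Proof of Theorem 3(i).* Choose $\rho$ as allowed in Proposition 2, and $\delta'$, so that $\delta<\delta'<\delta^*(\rho)$. Put $\kappa=\tau\{\delta^*(\rho)-\delta'\}$. Call a design *good* if its Mehler weights satisfy, for all $v$ and all $|S|\le\delta'n$,
$$M(v,S)\ge\kappa\|v\|,\qquad T(v)\le0.9\|v\|,\qquad n^{-2}\sum_{i<j}b_{ij}\le1.\tag{A.9}$$
Since $\mu\le\pi^{-1/2}$, Proposition 2 shows that $X$ is good with probability tending to one.

Choose $K$ with $P(|\epsilon_1|>K)<\delta'-\delta$. With probability tending to one, at most $(\delta'-\delta)n$ errors exceed $K$ in absolute value. Count these observations among the outliers. Lemma 1(i) gives
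$$D(\beta_0+v)-D(\beta_0)\ge\kappa\|v\|-4K.$$
So every $\beta$ with $D(\beta)\le D(\beta_0)$ lies within $B=\max(1,4K/\kappa)$ of $\beta_0$.

This applies to $\tilde\beta$. The penalty coefficient is therefore $\lambda$ when $\beta_{0j}=0$, and zero otherwise. By the bound on $T$ in (A.9), $D$ is $0.9$-Lipschitz in each coordinate. Since $\lambda\ge1$, we have $\hat\beta_j=0$ whenever $\beta_{0j}=0$.

The penalty thus vanishes at both $\hat\beta$ and $\beta_0$, so $D(\hat\beta)\le D(\beta_0)$. Hence $\|\hat\beta-\beta_0\|\le B$, and no nonzero coefficient is estimated by zero. ∎

*Proof of Theorem 3(ii).* Let $\Delta$ range over the finitely many $d\times n$ matrices whose rows are differences of two coordinate vectors and for which $\Delta X$ is invertible.

For responses $y$, every extreme minimizer of $D$ has the form $(\Delta X)^{-1}\Delta y$. Indeed, suppose that the differences $x_i-x_j$ with $b_{ij}>0$ and $e_i=e_j$ did not span $\mathbb R^d$. Then $D$ would be affine, and hence constant, on a segment centred at the minimizer.

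If column $i$ of $\Delta$ is nonzero, then column $i$ of $(\Delta X)^{-1}\Delta$ is a nonzero vector with a rotation-invariant law. Almost surely, all its entries are nonzero, for every such $\Delta$ and $i$.

Take $v$ and $S$ from Proposition 1(i), and use the responses $Y+Lu$ of Lemma 1(ii). There are two kinds of $\Delta$.

- If all columns of $\Delta$ indexed by $S^-\cup S^+$ vanish, then $(\Delta X)^{-1}\Delta(Y+Lu)$ does not depend on $L$. By Lemma 1(ii), it is not a minimizer for large $L$.
- Otherwise, each coordinate of $(\Delta X)^{-1}\Delta u$ is a nonzero linear form in $u$.

Choose $u$ in the open set so that none of these finitely many forms vanishes. For large $L$, every coordinate of every extreme minimizer of $D$ exceeds $a\Lambda$ in absolute value. The penalty is then identically zero for all $\lambda\le\Lambda$, and $\hat\beta$ is itself one of these extreme minimizers. ∎

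*Proof of Corollary 1.* Given the observed design, choose a good design $X^*$ that differs from it in as few rows as possible, and let $J$ index those rows. Use the Mehler weights of $X^*$, but give weight zero to every pair that meets $J$. If the clean design is good, then $|J|\le k$.

Let $S$ be a signed set with $|S|+|J|\le\delta'n$. Indices in $J$ carry no weight, so we may assume that $S$ avoids $J$. Extend $S$ by assigning the indices of $J$ to $S^\pm$ with fair coins, and evaluate the margin at $X^*$ with its full Mehler weights. By (A.9), every outcome has margin at least $\kappa\|v\|$. A pair that meets $J$ enters $U$ with probability at most $1/2$, so its expected contribution to the margin is nonpositive. The remaining pairs, which define our weights, therefore have margin at least $\kappa\|v\|$. In particular, these weights are admissible.

The other two bounds in (A.9) survive the deletion of weights. At most $k+l+(\delta'-\delta)n$ observations have been replaced or have an error exceeding $K$ in absolute value. Adding $|J|$ gives at most $\delta'n$. The proof of Theorem 3(i) now applies unchanged. ∎
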